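\documentclass[letterpaper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\nbrs}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}_\kappa}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\Rea}{\mathop{\rm Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Single-node transients in large-scale distributed optimization:\\
the sharp growth exponent for linear methods with integral action}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

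\begin{abstract}
We ask how far a single node can stray from the optimum in a large network when all local minimizers and starting points lie within distance one of it. We consider a family of linear methods with integral action, whose parameters depend neither on time nor on the number $n$ of nodes. It contains dual gradient ascent, decentralized ADMM, EXTRA, NIDS and gradient tracking. We prove that no method in the family keeps this error bounded. For every $a<1/2$ and every condition number $\kappa>1$, on every regular graph of degree at least three and large enough girth, suitable costs on $\real^2$ drive one node to distance $\Omega(t^a)$ at iteration $t$. For large even degree the error can be a power of $n$. For gradient tracking it can be exponential in $t$, already with scalar quadratic costs. The exponent $1/2$ is sharp. With step-sizes of the order of the inverse degree, the distributed dual proximal gradient algorithm has error $O(\sqrt t)$ at every node of every graph, and its time averages have error $O(1)$. These upper bounds extend to non-smooth costs and local constraints and, in mean square, to exponential local timers. Such timers do not prevent errors polynomial in $n$.
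\end{abstract}

\section{Introduction}
\label{sec:intro}

In networked estimation and control, the iterate held by a processor is often used as an estimate or a set-point long before the network has converged. Each processor therefore needs a guarantee on its own iterate, and in a large-scale network the guarantee should not deteriorate with the number $n$ of processors. Standard analyses control the sum of the squared errors over the network. If every node starts within distance one of the optimum, they allow one node to move to distance $\sqrt n$. We study whether growth of this kind really occurs, and which algorithms limit it.

Diffusion-type gradient methods with a constant step-size keep every node in a ball whose radius is independent of $n$, but their limit is biased. Exact methods remove the bias by integrating the disagreement between neighbors. Examples are decentralized ADMM \cite{admm}, EXTRA \cite{extra}, NIDS \cite{nids} and gradient tracking \cite{diging}. Common descriptions of such methods are given in \cite{alghunaim,xu}. In \cite{nn16,nn17} Notarnicola and Notarstefano propose a dual proximal gradient algorithm that handles local constraints, runs on local timers and uses local step-sizes. Its guarantees concern the dual cost of the whole network. In \cite{colla} Colla and Hendrickx point out that no guarantee is available for the worst agent of EXTRA, apart from a conservative one that scales with $n$. Their computer-assisted bounds for that agent also grow with $n$, at a sublinear rate.

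Uniformity in the network size is a classical concern in control. In \cite{seiler} a broad class of linear controllers is shown to amplify disturbances along vehicle strings, and in \cite{besselink} scalability is defined through sup-norm bounds independent of the network size. The obstruction found here is closer to the failure of regularity for elliptic and parabolic \emph{systems} \cite{degiorgi}. From \cite{frehse,mooney} we take the idea of using complex-valued, self-similar solutions. Our setting adds a restriction: the nonlinearity at each node must be the gradient of one fixed convex function. This restriction is the source of the exponent $1/2$. As in \cite{taylor,bolte}, we prescribe a trajectory first and fit the costs to it afterwards. Our upper bounds localize the Lyapunov function of \cite{lutang} and integrate in time, as is done for reaction-diffusion systems \cite{pierre}.

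The paper makes two contributions. First, we prove an impossibility theorem for linear methods with integral action whose parameters are independent of time and of $n$ (Definition~\ref{def:method} and Theorem~\ref{thm:lower}). Fix such a method, a condition number $\kappa>1$ and $a<1/2$. On regular graphs of degree at least three and large girth, there are costs on $\real^2$ and starting points for which one node has error $\Omega(t^a)$ at iteration $t$, although all local minimizers and starting points have error at most one. For large even degree the error reaches a power of $n$. For gradient tracking, and for EXTRA and NIDS with small steps, a power of $n$ is reached with scalar quadratic costs on regular graphs of logarithmic girth (Corollary~\ref{cor:primal}).

Second, we show that the algorithm of \cite{nn16} attains the exponent $1/2$. Under local step-size conditions it obeys a maximum principle \emph{on average over time}: the time-averaged squared error of each node is at most twice the largest initial local duality gap (Theorems~\ref{thm:sync} and~\ref{thm:async}). It follows that the squared error of the last iterate grows at most linearly in time. This holds on every graph, for non-smooth costs with local constraints, and in expectation under exponential timers. We also show that, on grids of large dimension, the asynchronous algorithm with any sufficiently small step-size can have errors polynomial in $n$ (Theorem~\ref{thm:asynclower}).

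Section~\ref{sec:setup} introduces the problem and the methods. Section~\ref{sec:fixed} treats synchronous communication, and Section~\ref{sec:async} treats local timers. Section~\ref{sec:examples} applies the results to standard algorithms. Two quoted theorems are stated in the Appendix.

\paragraph*{Notation}
The conjugate of $f$ is $f^*$, and $\prox_{\alpha f}(v)$ is the minimizer of $f(x)+\|x-v\|^2/(2\alpha)$. We write $\FF$ for the class of $1$-strongly convex functions with $\kappa$-Lipschitz gradient. We identify $\real^2$ with $\mathbb{C}$ and denote the imaginary unit by $\iu$. Inequalities between vectors are componentwise. The letters $c$ and $M$ denote positive constants that may change from line to line. They never depend on the node, the time, the horizon $T$ or $n$, and the same holds for the constants in $O(\cdot)$.

\section{Problem set-up and network model}
\label{sec:setup}

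The nodes $1,\dots,n$ of a connected undirected graph cooperate to solve
\begin{equation}
\label{eq:problem}
\min_{x\in\real^d}\ \sum_{i=1}^n \big(f_i(x)+g_i(x)\big).
\end{equation}
Node $i$ knows $f_i$ and $g_i$ and has neighbor set $\nbrs_i$. The graph Laplacian is $(Lx)_i=\sum_{j\in\nbrs_i}(x_i-x_j)$.

\begin{assumption}
\label{ass:costs}
All $f_i$ and $g_i$ are proper, closed and convex, each $f_i$ is $1$-strongly convex, and \eqref{eq:problem} is feasible.
\end{assumption}

The value $1$ is a normalization. We denote the unique minimizer of \eqref{eq:problem} by $x^\star$.

In the dual proximal gradient algorithm of \cite{nn16}, node $i$ stores multipliers $\lambda_i^j$, $j\in\nbrs_i$, and $\mu_i$. At all times its primal estimate is
\[
x_i=\nabla f_i^*(v_i)=\argmin_x\{f_i(x)-v_i^Tx\},\qquad
v_i:=-\sum_{j\in\nbrs_i}(\lambda_i^j-\lambda_j^i)-\mu_i .
\]
An update of node $i$, with step-size $\alpha_i>0$, is
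\begin{equation}
\label{eq:dpg}
\lambda_i^j\leftarrow\lambda_i^j+\alpha_i(x_i-x_j)\quad(j\in\nbrs_i),\qquad
\mu_i\leftarrow\prox_{\alpha_ig_i^*}(\mu_i+\alpha_ix_i).
\end{equation}
In the \emph{synchronous} algorithm all nodes update at every iteration. In the \emph{asynchronous} algorithm each node updates at the ticks of its own Poisson clock of rate one, the clocks are independent, and $t$ denotes continuous time.

The lower bounds concern the case $g_i=0$ and a much wider family of methods. Let $x(t)$ stack the estimates $x_i(t)$, and let $\nabla f(x)$ stack the gradients $\nabla f_i(x_i)$.

\begin{definition}[Linear method with integral action]
\label{def:method}
Let $r\ge0$, let $A_0,\dots,A_r,B,C_0,\dots,C_r$ be real polynomials, and let $b_0,\dots,b_r$ be real numbers with sum one. From starting points $x(0),\dots,x(r-1)$ and $y(0)=0$, the method iterates
\begin{equation}
\label{eq:method}
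\begin{split}
&\sum_{j=0}^r\Big(A_j(L)x(t+j)+b_jB(L)\nabla f(x(t+j))\Big)+y(t)=0,\\
&y(t+1)=y(t)+\sum_{j=0}^rC_j(L)x(t+j).
\end{split}
\end{equation}
We require that
\begin{itemize}
\item[(a)] $A_r$ and $b_rB$ are nonnegative constants, not both zero;
\item[(b)] $\sum_jA_j(0)=0$, $B(0)\neq0$, $C_j(0)=0$ for all $j$, and $C:=\sum_jC_j$ is not the zero polynomial.
\end{itemize}
The \emph{gain} of the method is $\gamma:=C'(0)/B(0)$.
\end{definition}

By (a), each node obtains $x_i(t+r)$ explicitly or by one local minimization. By (b), $\sum_iy_i(t)=0$ for all $t$, so any limit satisfies $\sum_i\nabla f_i(x_i)=0$ and $C(L)x=0$. The limit is thus exact whenever $C$ vanishes at no nonzero eigenvalue of $L$. We use \eqref{eq:method} on $\Delta$-regular graphs, where the usual mixing matrices have the form $I-wL$. The parameters may depend on $\Delta$ and $\kappa$, but are held fixed as the network grows.

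\begin{definition}[Normalized instance]
\label{def:normalized}
An instance is \emph{normalized} if $g_i=0$ and $f_i\in\FF$ for all $i$, and all local minimizers $\argmin f_i$ and all starting points lie within distance one of $x^\star$. For algorithm \eqref{eq:dpg} the multipliers start at zero.
\end{definition}

\section{Algorithms for a fixed communication graph}
\label{sec:fixed}

We first prove the upper bound for the synchronous algorithm \eqref{eq:dpg}. We then construct a wave that focuses on one node, and use it to prove the lower bound for all methods \eqref{eq:method}.

\subsection{Analysis of the dual proximal gradient}

For each node define the squared error and twice the local duality gap,
\[
Q_i:=\|x_i-x^\star\|^2,\qquad
D_i:=2\big[f_i(x^\star)+f_i^*(v_i)-v_i^Tx^\star\big]+2\big[g_i(x^\star)+g_i^*(\mu_i)-\mu_i^Tx^\star\big].
\]
The second bracket is nonnegative. The first is at least $Q_i/2$, because $x_i$ minimizes the $1$-strongly convex function $f_i(x)-v_i^Tx$. Hence
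\begin{equation}
\label{eq:QD}
0\le Q_i\le D_i .
\end{equation}
Let $\bar D:=\max_iD_i(0)$, which we assume finite. If the multipliers start at zero and the $g_i$ are indicator functions, then $D_i(0)=2(f_i(x^\star)-\min f_i)$. In particular $\bar D\le\kappa$ for a normalized instance. Let $L_\alpha$ be the Laplacian with edge weights $\alpha_i+\alpha_j$, and let $\sigma_i:=\sum_{j\in\nbrs_i}(\alpha_i+\alpha_j)$ be its $i$-th diagonal entry.

\begin{lemma}[Local dissipation]
\label{lem:local}
Let $\theta_0\ge0$ and $\theta_j\ge0$, $j\in\nbrs_i$, have sum at most one. Let $\mu_i^+=\prox_{\theta_0g_i^*}(\mu_i+\theta_0x_i)$, with $\mu_i^+=\mu_i$ if $\theta_0=0$, and let
\[
v_i^+=v_i-\sum_{j\in\nbrs_i}\theta_j(x_i-x_j)-(\mu_i^+-\mu_i).
\]
Then $D_i^+\le D_i+\sum_{j\in\nbrs_i}\theta_j(Q_j-Q_i)$.
\end{lemma}

\begin{proof}
Put $u=\mu_i^+-\mu_i$. If $\theta_0=0$, omit all terms containing $u$. The gradient of $f_i^*$ is $1$-Lipschitz and $x_i-u/\theta_0\in\partial g_i^*(\mu_i^+)$, so
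\begin{align*}
D_i^+-D_i&\le2(x_i-x^\star)^T(v_i^+-v_i)+\|v_i^+-v_i\|^2+2(x_i-u/\theta_0-x^\star)^Tu\\
&=-2\sum_{j\in\nbrs_i}\theta_j(x_i-x^\star)^T(x_i-x_j)+\|v_i^+-v_i\|^2-2\|u\|^2/\theta_0 .
\end{align*}
By the Cauchy--Schwarz inequality, $\|v_i^+-v_i\|^2\le\sum_{j\in\nbrs_i}\theta_j\|x_i-x_j\|^2+\|u\|^2/\theta_0$. Finally,
$\|x_i-x_j\|^2-2(x_i-x^\star)^T(x_i-x_j)=Q_j-Q_i$.
\end{proof}

\begin{theorem}
\label{thm:sync}
Let Assumption~\ref{ass:costs} hold and let $\alpha_i+\sigma_i\le1$ for all $i$. Then, on every graph, the synchronous algorithm \eqref{eq:dpg} satisfies, for every node $i$ and every $t\ge1$,
\[
\frac1t\sum_{s=0}^{t-1}\|x_i(s)-x^\star\|^2\le\bar D,\qquad
\|x_i(t)-x^\star\|^2\le(1+\sigma_it)\,\bar D .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:local} with $\theta_0=\alpha_i$ and $\theta_j=\alpha_i+\alpha_j$ gives $D(t+1)\le D(t)-L_\alpha Q(t)$. Let $S(t)=\sum_{s<t}Q(s)$. Summing and using \eqref{eq:QD},
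\begin{equation}
\label{eq:sub}
Q(t)\le D(0)-L_\alpha S(t).
\end{equation}
Thus $S(t+1)\le(I-L_\alpha)S(t)+D(0)$. The matrix $I-L_\alpha$ is stochastic, so $S_i(t)\le t\bar D$ by induction. Inserting $0\le S_j(t)\le t\bar D$ in \eqref{eq:sub} gives the second bound.
\end{proof}

\begin{remark}[Scalar problems]
\label{rem:scalar}
Let $d=1$ and $g_i=0$. Since $\nabla f_i^*$ is nondecreasing and $1$-Lipschitz, under the step-sizes of Theorem~\ref{thm:sync} each $x_i(t+1)$ is a convex combination of $x_i(t)$ and the $x_j(t)$, $j\in\nbrs_i$. The largest error then never increases. A lower bound that covers this algorithm must therefore use $d\ge2$.
\end{remark}

\subsection{Derivation of a focusing wave}
\label{sec:wave}

Fix $\kappa>1$ and $a\in(0,1/2)$, and let $\bar\kappa=(1+\kappa)/2$. For $\delta\in(0,1)$ put $K=5\delta^{-a}/a$. Because $a<1/2$, the product $\delta K^2=25\delta^{1-2a}/a^2$ tends to zero with $\delta$. We fix $\delta$ so small that
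\begin{equation}
\label{eq:delta}
32M_0\,\delta K^2\le\frac{\kappa-1}{\kappa+1},
\end{equation}
where $M_0\ge1$ is the constant of Theorem~\ref{thm:whitney}. We also set $k_0(a,\kappa)=\lceil12/\delta^2\rceil$.

Let $m=1+\iu\delta$. For $\tau\ge0$ and $z\in\real$, not both zero, define
\[
P(\tau,z)=\zeta^{-a},\qquad\zeta=\tau-mz .
\]
We use the principal branch, which is smooth here because $\zeta\notin(-\infty,0]$. The variable $\tau$ will be the time left before the wave focuses, and $z$ the position of a node. Since $|\zeta|\ge\delta|z|$ and $|\zeta|\ge\delta\tau/2$,
\begin{equation}
\label{eq:zeta}
\delta s/3\le|\zeta|\le2s,\qquad s:=\tau+|z| .
\end{equation}

The first lemma shows that the curve followed by one node does not come too close to itself.

\begin{lemma}
\label{lem:chord}
For every $z\in\real$ and $0<\tau_1<\tau_2$, the length $\ell$ of the curve $P(\cdot,z)$ over $[\tau_1,\tau_2]$ satisfies $\ell\le K|P(\tau_2,z)-P(\tau_1,z)|$.
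\end{lemma}

\begin{proof}
The point $\zeta$ moves on a horizontal line, so its argument is monotone and varies by some $\Theta<\pi$. The direction of the tangent $-a\zeta^{-a-1}$ varies by $(1+a)\Theta$.

If $\Theta\le\pi/2$, all tangents lie within an angle $3\pi/8$ of one direction. The chord is then at least $\ell\cos(3\pi/8)\ge\ell/3\ge\ell/K$.

If $\Theta>\pi/2$, then $\Rea\zeta=\tau-z$ changes sign. Hence $0<\tau_1<z$, and $|\zeta|\le2z$ at $\tau_1$. The two endpoints of the curve subtend the angle $a\Theta\in(a\pi/2,\pi/2)$ at the origin. The chord is therefore at least $(2z)^{-a}\sin(a\pi/2)\ge a(2z)^{-a}$. On the other hand,
\[
\ell\le a\int_{\real}\max\{|u|,\delta z\}^{-a-1}du=2(1+a)(\delta z)^{-a}\le3(\delta z)^{-a}.
\]
The ratio is at most $3\cdot2^a\delta^{-a}/a\le K$.
\end{proof}

The second lemma fits a convex cost to any pair of curves whose velocities are close to that of $P$.

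\begin{lemma}
\label{lem:fit}
Let $p(t)=P(\bar t-t,z)$ on $[0,T]$, with $\bar t>T$. Let $x,v:[0,T]\to\real^2$ be Lipschitz curves such that, almost everywhere,
\[
|\dot x-\dot p|\le\delta|\dot p|,\qquad|\dot v/\bar\kappa-\dot p|\le3\delta|\dot p| .
\]
Then there is $f\in\FF$ with $\nabla f(x(t))=v(t)$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
Put $\varphi=v/\bar\kappa-x$ and $\psi(t)=\int_0^t\varphi^T\dot x$. Then $|\dot\varphi|\le4\delta|\dot p|$ and $|\dot x|\le2|\dot p|$. Take $t\ne t'$ and let $\ell>0$ be the length of $p$ between these times. By Lemma~\ref{lem:chord} and $\delta K\le1/2$,
\[
|x(t)-x(t')|\ge\ell/K-\delta\ell\ge\ell/(2K).
\]
In particular $x$ is injective. Moreover $|\varphi(t)-\varphi(t')|\le4\delta\ell\le8\delta K|x(t)-x(t')|$, and
\[
\big|\psi(t)-\psi(t')-\varphi(t')^T(x(t)-x(t'))\big|
=\Big|\int_{t'}^t(\varphi-\varphi(t'))^T\dot x\Big|
\le8\delta\ell^2\le32\delta K^2|x(t)-x(t')|^2 .
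\]
By Theorem~\ref{thm:whitney} and \eqref{eq:delta}, there is $\Psi:\real^2\to\real$ with $\nabla\Psi(x(t))=\varphi(t)$ whose gradient is $\frac{\kappa-1}{\kappa+1}$-Lipschitz. Take $f(x)=\bar\kappa\big(\frac12|x|^2+\Psi(x)\big)$.
\end{proof}

We now place the wave on an infinite graph. Given $\beta>0$, we choose positions $z_i$ with $-(Lz)_i=\beta$ for all $i$, in one of two ways.
\begin{itemize}
\item On the $\Delta$-regular tree, $\Delta\ge3$, fix a node $o$. Choose integer heights $h_i$, with $h_o=0$, so that node $i$ has one neighbor at height $h_i-1$ and $\Delta-1$ neighbors at height $h_i+1$. Set $z_i=\beta h_i/(\Delta-2)$.
\item On the lattice $\Z^k$, $k\ge k_0(a,\kappa)$, let $o$ be the origin and set $z_i=\beta\|i\|^2/(2k)$.
\end{itemize}
For $t<\bar t$ define
\[
p_i(t)=P(\bar t-t,z_i),\qquad\tau=\bar t-t,\qquad s=\tau+|z_i| .
\]
Then $\dot p_i=a\zeta^{-a-1}$, so $|\dot p_i|\ge cs^{-a-1}$ by \eqref{eq:zeta}. The next lemma shows that $p$ solves the heat equation up to a small relative error.

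\begin{lemma}
\label{lem:wave}
On either graph, for $\tau$ larger than a constant and for fixed $j,l\ge0$,
\begin{align}
\big|(L^j\partial_t^lp)_i\big|&=O(s^{-a-j-l}),\label{eq:smooth}\\
\big|\dot p_i+\beta^{-1}(Lp)_i\big|&\le\big(2\delta+O(1/s)\big)|\dot p_i| .\label{eq:heat}
\end{align}
On the lattice, moreover, $|p_i-p_{i'}|=O(s^{-a-1/2})$ for $i'\in\nbrs_i$.
\end{lemma}

\begin{proof}
On the tree, $L$ acts on functions of $z$ as a combination of first differences with a fixed step. The function $P$ is smooth and homogeneous of degree $-a$ on the half-plane $\tau\ge0$ without the origin. Its derivatives of order $j+l$ are thus $O(s^{-a-j-l})$, which gives \eqref{eq:smooth}.

On the lattice, $L$ is a sum of second differences. The function $(\tau,u)\mapsto P(\tau,\beta\|u\|^2/(2k))$ is smooth on $[0,\infty)\times\real^k$ without the origin. It is multiplied by $\theta^{-2a}$ under $(\tau,u)\mapsto(\theta^2\tau,\theta u)$. Each derivative in $u$ therefore gains a factor $s^{-1/2}$, and each derivative in $\tau$ a factor $s^{-1}$. This gives \eqref{eq:smooth} and the last claim.

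For \eqref{eq:heat}, note that $\partial_zP=m\dot p_i$ and $|\partial_z^2P|=(1+a)|m|^2|\dot p_i|/|\zeta|\le3|\dot p_i|/|\zeta|$ at $z=z_i$. For $j\in\nbrs_i$ we have $|z_j-z_i|=O(\sqrt s)$. By \eqref{eq:zeta}, for large $\tau$ it follows that $|\partial_z^2P|\le6|\dot p_i|/|\zeta|$ between $z_i$ and $z_j$. Taylor's formula and $-(Lz)_i=\beta$ give
\[
\big|m\dot p_i+\beta^{-1}(Lp)_i\big|\le\frac{6|\dot p_i|}{|\zeta|}\cdot\frac1{2\beta}\sum_{j\in\nbrs_i}(z_j-z_i)^2 .
\]
The last factor is constant on the tree, and equals $2z_i/k+\beta/(4k)$ on the lattice. Since $|\zeta|\ge\delta|z_i|$ and $12/(k\delta)\le\delta$, the right-hand side is at most $(\delta+O(1/s))|\dot p_i|$ in both cases. Finally, $|m-1|=\delta$.
\end{proof}

\subsection{Analysis of methods with integral action}

We use two elementary reductions.

\emph{Restriction to finite graphs.} In \eqref{eq:method} information travels a bounded distance per iteration, so $x_o(T)$ depends only on the ball of radius $MT$ around $o$. Suppose that a finite regular graph has a ball isomorphic to this one. Copy the costs and starting points onto it, and give all other nodes the cost $\frac12\|x\|^2$ and starting points zero. Then $x_o(T)$ is unchanged. For the tree this applies to every $\Delta$-regular graph whose girth exceeds a constant times $T$. For the lattice it applies to every $k$-dimensional torus whose side exceeds a constant times $T$.

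\emph{Normalization.} Suppose that $f_i\in\FF$ and that all local minimizers and starting points have norm at most $R$. Then $n\|x^\star\|\le\|\sum_i\nabla f_i(0)\|\le n\kappa R$. Put $R'=(1+\kappa)R$, replace $f_i(x)$ by $f_i(R'x)/R'^2$, and divide the starting points by $R'$. The new instance is normalized, and the iterates of \eqref{eq:dpg} or \eqref{eq:method} are divided by $R'$. An iterate $x_i$ of the old instance becomes one with error at least
\begin{equation}
\label{eq:normalize}
\frac{\|x_i\|}{(1+\kappa)R}-1 .
\end{equation}

Some methods fail already for quadratic costs. To detect them, define
\[
\chi(\rho,\nu)=(\rho-1)\sum_{j=0}^r\big(A_j(\nu)+b_jB(\nu)\big)\rho^j+\sum_{j=0}^rC_j(\nu)\rho^j ,
\]
and let $\mathcal S_\Delta\subset\mathbb C$ be the closed region bounded by the ellipse
\[
\nu(\theta)=\Delta-\Delta\cos\theta-\iu(\Delta-2)\sin\theta .
\]
This ellipse is familiar from harmonic analysis on trees \cite{figa}. For each $\phi\in(-\pi/2,\pi/2)$, the region $\mathcal S_\Delta$ contains $\varepsilon e^{\iu\phi}$ for all small $\varepsilon>0$.

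\begin{lemma}
\label{lem:mode}
Let $\Delta\ge3$, and suppose that $\chi(\rho,\nu)=0$ for some $\nu\in\mathcal S_\Delta$ and $|\rho|>1$. Then there are $c,M>0$ such that, for all large $T$, every $\Delta$-regular graph of girth at least $MT$ carries a normalized instance with $d=1$, costs $\frac12(x-u_i)^2$ and $\max_i|x_i(T)-x^\star|\ge e^{cT}$. The hypothesis holds whenever $\gamma\le0$.
\end{lemma}

\begin{proof}
By Definition~\ref{def:method}(a), the leading coefficient of $\chi(\cdot,\nu)$ is a nonzero constant. Its companion matrix $G(\nu)$ is thus polynomial in $\nu$. Suppose that $G(\nu)$ had spectral radius at most one on the ellipse. By compactness, for each $\varepsilon>0$ the norms $\|G(\nu)^t\|(1+\varepsilon)^{-t}$ would be bounded there, uniformly in $t$. By the maximum modulus principle they would be bounded on $\mathcal S_\Delta$, contrary to the hypothesis. We may therefore take $\nu=\nu(\theta)$ and, perturbing $\theta$, assume $B(\nu)\ne0$.

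On the tree, the bounded vector $w_i=e^{\iu\theta h_i}$ satisfies $Lw=\nu w$. Let $\eta=\sum_jC_j(\nu)\rho^j/(\rho-1)$. Substitution shows that
\[
x(t)=\rho^tw,\qquad y(t)=\eta(\rho^t-1)w,\qquad u=-\frac{\eta}{B(\nu)}\,w
\]
solve \eqref{eq:method} with $\nabla f(x)=x-u$. Multiply by the unit complex number that makes $x_o(T)$ positive, and take real parts. The local minimizers and starting points are then $O(1)$, while $x_o(T)=|\rho|^T$. The two reductions give the first claim.

For the second claim, note that $\chi(1,0)=0$, $\partial_\rho\chi(1,0)=B(0)\ne0$ and $\chi(1,\nu)=C(\nu)$. Let $\gamma_l\nu^l$ be the lowest nonzero term of $C(\nu)/B(0)$. The implicit function theorem gives a root $\rho=1-\gamma_l\nu^l+O(|\nu|^{l+1})$. If $\gamma\le0$, then either $l\ge2$, or $l=1$ and $\gamma_1<0$. In both cases $\Rea(\gamma_le^{\iu l\phi})<0$ for some $|\phi|<\pi/2$. Hence $|\rho|>1$ at $\nu=\varepsilon e^{\iu\phi}$ for small $\varepsilon>0$.
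\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:lower}
Fix $\kappa>1$, $a\in(0,1/2)$, a degree $\Delta\ge3$ and a linear method with integral action. There are $c,M>0$ such that the following holds for all large $T$.
\begin{itemize}
\item[(i)] Every $\Delta$-regular graph of girth at least $MT$ carries a normalized instance with $d=2$ for which
\[
\max_i\|x_i(T)-x^\star\|\ge c\,T^a .
\]
\item[(ii)] If $\gamma>0$ and $\Delta=2k$ with $k\ge k_0(a,\kappa)$, the same is true of every $k$-dimensional torus of side at least $MT$.
\end{itemize}
Moreover, if $\Delta\ge2k_0(a,\kappa)$ is even then, whatever the sign of $\gamma$, there are $\Delta$-regular graphs with arbitrarily large $n$ and normalized instances with $d=2$ on which some iterate has error at least $n^c$.
\end{theorem}

\begin{proof}
If $\gamma\le0$, (i) follows from Lemma~\ref{lem:mode} by adding a second coordinate that stays at zero. Assume $\gamma>0$. We work on the tree for (i) and on the lattice for (ii). Take $\beta=\bar\kappa/\gamma$ and $\bar t=T+r+\tau_0$, where $\tau_0$ is a large constant. Then $s\ge\tau_0$ at all times $t\le T+r$.

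\emph{Step 1: a formal run.} Define $q(t)$ by
\[
q(t+1)-q(t)=\sum_jC_j(L)p(t+j),\qquad\sum_jb_jq(j)=0 .
\]
The second condition determines $q(0)$, because $\sum_jb_j=1$. Set
\begin{gather*}
x(t)=\frac{B(L)}{B(0)}\sum_jb_jp(t+j),\qquad
y(t)=\frac{B(L)}{B(0)}\sum_jb_jq(t+j),\\
v(t)=-\frac1{B(0)}\Big(\sum_jA_j(L)p(t+j)+q(t)\Big).
\end{gather*}
Polynomials in $L$ and time shifts commute. Hence $y(0)=0$, and the equations \eqref{eq:method} that determine $x(r),\dots,x(T)$ hold with $v(t)$ in place of $\nabla f(x(t))$. It remains to find costs with $\nabla f_i(x_i(t))=v_i(t)$ for $t=0,\dots,T$.

\emph{Step 2: the costs.} By \eqref{eq:smooth},
\[
x_i(t)=p_i(t)+O(s^{-a-1}),\qquad x_i(t+1)-x_i(t)=\dot p_i(t)+O(s^{-a-2}).
\]
The increment of $v$ is given by
\[
-B(0)\big(v(t+1)-v(t)\big)=\sum_jA_j(L)\big(p(t+j+1)-p(t+j)\big)+\sum_jC_j(L)p(t+j).
\]
Since $\sum_jA_j(0)=0$, the first sum is a combination of second time differences of $p$ and of first time differences multiplied by positive powers of $L$. It is therefore $O(s^{-a-2})$. Since $C_j(0)=0$, the second sum is $C'(0)Lp(t)+O(s^{-a-2})$. Thus
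\[
\frac{v_i(t+1)-v_i(t)}{\bar\kappa}=-\beta^{-1}(Lp(t))_i+O(s^{-a-2}).
\]
Extend $x_i$ and $v_i$ to $[0,T]$ by linear interpolation. Over a unit interval $\dot p_i$ changes by $O(s^{-a-2})$, and $|\dot p_i|\ge cs^{-a-1}$. By \eqref{eq:heat}, the hypotheses of Lemma~\ref{lem:fit} hold at every node once $\tau_0$ is large enough. This choice of $\tau_0$ does not depend on $T$. The lemma provides the required $f_i\in\FF$.

\emph{Step 3: the error.} For $t\le2r$ and large $T$ we have $s\ge T/2$ at every node. Hence $x_i(0),\dots,x_i(r)$ and $v_i(0)$ are $O(T^{-a})$, uniformly in $i$. By strong convexity, $\argmin f_i$ lies within $|v_i(0)|$ of $x_i(0)$, so it is $O(T^{-a})$ as well. At node $o$ we have $z_o=0$, and $|x_o(T)|\ge\frac12(\tau_0+r)^{-a}$ for large $\tau_0$. Restriction to a finite graph and \eqref{eq:normalize} prove (i) and (ii).

For the last assertion, if $\gamma>0$ use (ii) on a torus with $n=O(T^k)$. If $\gamma\le0$, apply Lemma~\ref{lem:mode} on the graphs of Theorem~\ref{thm:girth}, for which $\log n=O(T)$.
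\end{proof}

\begin{remark}[Sharpness]
With $g_i=0$ and a common step-size $\alpha\le1/(2\Delta+1)$, the synchronous algorithm \eqref{eq:dpg} is of the form \eqref{eq:method}; see Section~\ref{sec:examples}. By Theorem~\ref{thm:sync}, its error on normalized instances is at most $\sqrt{\kappa(1+t)}$. So $1/2$ is the smallest growth exponent in the family, and this algorithm attains it.
\end{remark}

\section{Asynchronous dual proximal gradient}
\label{sec:async}

Both the upper bound and the focusing wave persist under local timers. We begin with the upper bound.

\begin{theorem}
\label{thm:async}
Let Assumption~\ref{ass:costs} hold and let $\alpha_i\le1/(|\nbrs_i|+1)$ for all $i$. Then, on every graph, the asynchronous algorithm \eqref{eq:dpg} satisfies, for every node $i$ and every $t\ge0$,
\begin{gather}
\int_0^t\E\|x_i(s)-x^\star\|^2ds\le\int_0^t\big(e^{-sL_\alpha}D(0)\big)_i\,ds\le t\bar D,\label{eq:kernel}\\
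\E\|x_i(t)-x^\star\|^2\le(1+\sigma_it)\,\bar D .\label{eq:last}
\end{gather}
\end{theorem}

\begin{proof}
Suppose that node $i$ wakes up. By Lemma~\ref{lem:local}, $D_i$ increases by at most $\alpha_i\sum_{j\in\nbrs_i}(Q_j-Q_i)$, and each $D_j$, $j\in\nbrs_i$, by at most $\alpha_i(Q_i-Q_j)$. The other $D_j$ do not change. Thus $\sum_jD_j$ never increases, and all $Q_j$ and $D_j$ are bounded.

Let $S(t)=\int_0^t\E Q(s)\,ds$. The clocks have rate one, so taking expectations and using \eqref{eq:QD} gives
\[
\dot S(t)=\E Q(t)\le\E D(t)\le D(0)-L_\alpha S(t).
\]
The matrices $e^{-sL_\alpha}$ are stochastic, and variation of constants yields \eqref{eq:kernel}. Inserting $0\le S_j(t)\le t\bar D$ in the last display yields \eqref{eq:last}.
\end{proof}

\begin{remark}[Convergence of a single node]
The sum $\sum_jD_j$ is twice the duality gap of the network, and the usual estimate is $Q_i\le\sum_jD_j$. Apply \eqref{eq:kernel} from time $t$ on. By symmetry and the strong Markov property, $\int_0^T(e^{-sL_\alpha})_{ij}\,ds\le\int_0^T(e^{-sL_\alpha})_{ii}\,ds$. Hence
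\[
\frac1T\int_t^{t+T}\E Q_i(s)\,ds\le\Big(\frac1T\int_0^T(e^{-sL_\alpha})_{ii}\,ds\Big)\,\E\sum_jD_j(t).
\]
The factor in parentheses is at most one and tends to $1/n$ as $T\to\infty$. Over long windows, every node therefore inherits the guarantee of the network average.
\end{remark}

\begin{remark}[Step-sizes]
For large degrees our step-size is smaller than the value $(1+4|\nbrs_i|)^{-1/2}$ stated in \cite{nn16}. That value underestimates the relevant Lipschitz constant. All $|\nbrs_i|+1$ multipliers of node $i$ enter $f_i^*$ through their sum, so for $f_i=\frac12\|x\|^2$ the block Lipschitz constant is at least $|\nbrs_i|+1$.
\end{remark}

For the lower bound the costs can no longer be fitted to the trajectory, which is random. We fit them to the continuous-time dual flow and show that the random trajectory follows it long enough.

\begin{theorem}
\label{thm:asynclower}
Fix $\kappa>1$, $a\in(0,1/2)$ and $k\ge k_0(a,\kappa)$. There is $c>0$ such that, for all large integers $T$, the grid $\{-T,\dots,T\}^k$, with $n=(2T+1)^k$ nodes, carries a normalized instance with $d=2$ and the following property. For every common step-size $\alpha\le1/(8k)$ there are a node $i$ and a time $t\le T/(2\alpha)$ at which the asynchronous algorithm satisfies
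\[
\mathrm P\big(\|x_i(t)-x^\star\|\ge n^c\big)\ge\tfrac12 .
\]
If $\alpha\le T^{-k}$, then $n^c$ can be replaced by $c\,T^a$.
\end{theorem}

\begin{proof}
Rescale time so that each clock has rate $1/(2\alpha)$. The horizon becomes $T$.

\emph{Step 1: the costs.} On $\Z^k$ take $\beta=\bar\kappa$ and $\bar t=T+\tau_0$, and let $\hat v(t)=-\int_0^tLp$. For a large constant $\tau_0$, \eqref{eq:heat} and Lemma~\ref{lem:fit} give $f_i\in\FF$ with $\nabla f_i(p_i(t))=\hat v_i(t)$ on $[0,T]$. The minimizer of $f_i$ is $p_i(0)=O(T^{-a})$. We assign these costs to the nodes of the grid, and normalize at the end.

\emph{Step 2: a weighted error estimate.} Orient the edges of the grid and let $N$ be the incidence matrix, so that $(Nx)_e=x_i-x_j$ for $e=(i,j)$. Let $J_e=\lambda_i^j-\lambda_j^i$. Since $\mu_i=0$, we have $v=-N^TJ$. Each $J_e$ jumps by $\alpha(Nx)_e$ at rate $1/\alpha$. Put
\[
\xi=J-\int_0^tNp,\qquad\tilde x=x-p .
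\]
Then $N^T\xi=-(v-\hat v)+\eta$, where $\eta$ accounts for the lattice edges that leave the grid. It vanishes at interior nodes and is $O(T)$ at boundary nodes.

Let $\omega_i=\exp(-\|i\|_1/\sqrt T)$, and let $\omega_e$ be the smaller of the weights at the two ends of $e$. For $i\in e$ we have $0\le\omega_i-\omega_e\le2\sqrt{\omega_i\omega_e/T}$. Define
\[
Z=\sum_e\omega_e|\xi_e|^2,\qquad U=\sum_i\omega_i|\tilde x_i|^2 .
\]
The $x_i$ are bounded, as in the proof of Theorem~\ref{thm:async}, so $\E Z$ is finite and
\begin{equation}
\label{eq:dZ}
\frac{d}{dt}\E Z=\E\Big[2\sum_e\omega_e\xi_e^T(N\tilde x)_e+\alpha\sum_e\omega_e|(Nx)_e|^2\Big].
\end{equation}
Strong convexity gives $(v_i-\hat v_i)^T\tilde x_i\ge|\tilde x_i|^2$. Summing by parts and using Young's inequality,
\begin{align*}
\sum_e\omega_e\xi_e^T(N\tilde x)_e
&\le\sum_i\omega_i(N^T\xi)_i^T\tilde x_i+\sum_i\sum_{e\ni i}2\sqrt{\omega_i\omega_e/T}\,|\xi_e||\tilde x_i|\\
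&\le-\frac34U+\frac MTZ+2\sum_i\omega_i|\eta_i|^2 .
\end{align*}
Also $\sum_e\omega_e|(Nx)_e|^2\le8kU+2\sum_e\omega_e|(Np)_e|^2$. As $8k\alpha\le1$, \eqref{eq:dZ} yields
\[
\frac d{dt}\E Z+\frac12\E U\le\frac MT\E Z+2\alpha\sum_e\omega_e|(Np)_e|^2+4\sum_i\omega_i|\eta_i|^2 .
\]
By Lemma~\ref{lem:wave}, $\int_0^T|(Np)_e|^2dt\le M\int_{\tau_0}^\infty\tau^{-2a-1}d\tau=O(1)$. Furthermore $\sum_e\omega_e=O(T^{k/2})$, and $\omega_i\le e^{-\sqrt T}$ on the boundary. Since $Z(0)=0$, Gronwall's inequality gives
\begin{equation}
\label{eq:I}
I:=\int_0^T\E U\,dt\le M\big(\alpha T^{k/2}+T^{k+3}e^{-\sqrt T}\big),
\end{equation}
with $M$ independent of $\alpha$.

\emph{Step 3: the error.} Let $\tau_0\le H\le T/2$. Consider the pairs $(i,t)$ with $\|i\|_1\le\sqrt H$ and $H\le\bar t-t\le2H$. There are at least $cH^{k/2}$ such nodes, and the time interval has length $H$. On these pairs $\omega_i\ge e^{-1}$ and $|p_i(t)|\ge cH^{-a}$. So one of them satisfies
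\[
\frac{\E|\tilde x_i(t)|^2}{|p_i(t)|^2}\le M\,I\,H^{-(k/2+1-2a)} .
\]
Take $H=T^\theta$ with $\theta=(k+1-2a)/(k+2-4a)<1$. Then $\theta(k/2+1-2a)>k/2$, and by \eqref{eq:I} the right-hand side tends to zero as $T\to\infty$, uniformly in $\alpha\le1/(8k)$. If $\alpha\le T^{-k}$, it also tends to zero for $H=\tau_0$.

In both cases Markov's inequality gives $|x_i(t)|\ge cH^{-a}$ with probability at least $1/2$. By \eqref{eq:normalize}, the error in the normalized instance is then at least $c(T/H)^a$. This is a positive power of $n$ in the first case, and of order $T^a$ in the second.
\end{proof}

In the last statement of the theorem $\sigma_it\le2kT$. Hence the factor $1+\sigma_it$ in \eqref{eq:last} cannot be replaced by $O((1+\sigma_it)^{1-\varepsilon})$ uniformly in the step-size, for any $\varepsilon>0$.

\section{Examples}
\label{sec:examples}

Let the graph be $\Delta$-regular, let $W=I-wL$ with $w>0$, and let $\tilde W=(I+W)/2$. Write $x=x(t)$, $x^+=x(t+1)$, and similarly for $y$. With a parameter $\alpha>0$, the following methods have the form \eqref{eq:method}.

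\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Method & Primal equation & $y^+-y$ & Gain $\gamma$\\
\hline
Dual gradient \cite{nn16} & $\nabla f(x)+y=0$ & $2\alpha Lx$ & $2\alpha$\\
ADMM \cite{admm} & $\nabla f(x^+)+2\alpha\Delta(x^+-x)+\alpha Lx+y=0$ & $\alpha Lx^+$ & $\alpha$\\
EXTRA \cite{extra} & $x^+=Wx-\alpha\nabla f(x)-y$ & $(I-\tilde W)x$ & $w/(2\alpha)$\\
NIDS \cite{nids} & $x^+=\tilde W(x-\alpha\nabla f(x))-y$ & $(I-\tilde W)x^+$ & $w/(2\alpha)$\\
Gradient tracking \cite{diging} & $x^+=Wx-\alpha\nabla f(x)-y$ & $(I-W)(x^+-Wx)$ & $0$\\
\hline
\end{tabular}
\end{center}

For NIDS, $x(0)$ is the point reached after its initial local gradient step. For gradient tracking the tracking variable is $\nabla f(x)+y/\alpha$, so $y(0)=0$ is the usual initialization. Theorem~\ref{thm:lower} applies to all five methods. For the last three, more can be said.

\begin{corollary}
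\label{cor:primal}
Fix $\Delta\ge3$ and $w>0$. The conclusion of Lemma~\ref{lem:mode} holds for gradient tracking with every $\alpha>0$, and for EXTRA and NIDS with every $\alpha$ below some $\alpha_0(\Delta,w)>0$. On $\Delta$-regular graphs of girth $\Omega(\log n)$, these methods therefore reach error $n^c$ on normalized instances with scalar quadratic costs.
\end{corollary}

\begin{proof}
Gradient tracking has $\gamma=0$. For both EXTRA and NIDS, as $\alpha\to0$ the polynomial $\chi$ tends to
\[
(\rho-1)^2+w\nu(\rho-1)+w\nu/2 ,
\]
whose roots are $\rho=1\pm\sqrt{-w\nu/2}+O(|\nu|)$. At $\nu=\varepsilon e^{\iu\pi/4}$, with $\varepsilon$ small and fixed, one of them has real part larger than one. By continuity of the roots, this persists for small $\alpha>0$. For the last claim, take $T$ proportional to the girth.
\end{proof}

The corollary covers the expanders of logarithmic girth constructed in \cite{lps}. Thus a spectral gap bounded away from zero does not protect a node.

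For comparison, consider the diffusion $x^+=W(x-\alpha\nabla f(x))$, with $W\ge0$ entrywise and $\alpha\le1/\kappa$. It has no integral action. On a normalized instance its largest error satisfies $\epsilon^+\le(1-\alpha)\epsilon+\alpha\kappa$, and so never exceeds $\kappa$. The condition $C\not\equiv0$ in Definition~\ref{def:method} cannot be dropped.

\section{Conclusions}

For linear methods with integral action and fixed parameters, the error of a single node cannot be bounded independently of the network, even for almost quadratic costs in the plane. The smallest possible growth exponent in time is $1/2$. The dual proximal gradient algorithm attains it, whereas gradient tracking can have exponential growth. For the dual algorithm there is also a local remedy. By Theorems~\ref{thm:sync} and~\ref{thm:async} and Jensen's inequality, the average of a node's iterates over the second half of the elapsed time has mean squared error at most $2\bar D$ on every graph.

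The lower bounds are worst-case statements: the costs and starting points are chosen for the horizon $T$, and the exponents in $n^c$ are not optimized. We have not determined whether $a=1/2$ is attained in Theorem~\ref{thm:lower}. For the asynchronous algorithm, sharpness of the exponent $1/2$ is proved only for step-sizes that decrease with the horizon.

\appendix

\section{An extension theorem and graphs of large girth}

The first result is the $C^{1,1}$ form of Whitney's extension theorem.

\begin{theorem}[\cite{whitney,glaeser}]
\label{thm:whitney}
There is an absolute constant $M_0\ge1$ with the following property. Let $X\subset\real^2$ be compact, and let $\psi:X\to\real$ and $\varphi:X\to\real^2$ satisfy
\[
|\varphi(x)-\varphi(x')|\le\varepsilon|x-x'|,\qquad
|\psi(x)-\psi(x')-\varphi(x')^T(x-x')|\le\varepsilon|x-x'|^2
\]
for all $x,x'\in X$. Then there is $\Psi:\real^2\to\real$ with $M_0\varepsilon$-Lipschitz gradient such that $\Psi=\psi$ and $\nabla\Psi=\varphi$ on $X$.
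\end{theorem}

\begin{theorem}[\cite{erdos}]
\label{thm:girth}
For every $\Delta\ge3$ there is $M$ such that, for every $g\ge3$, some connected $\Delta$-regular graph has girth at least $g$ and at most $e^{Mg}$ nodes.
\end{theorem}

\end{document}
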